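\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PSL}{\mathrm{PSL}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[The possible rates in the robot rendezvous problem]{The possible rates of convergence in the robot rendezvous problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Paunonen and Seifert showed that, under an ergodic condition on the initial positions, an infinite chain of robots converges at the rate $t^{-1/2}$ if each robot follows one neighbour and at the rate $t^{-1}$ if it follows both. We determine all the optimal rates which occur when the symmetric chain is replaced by the Cayley graph of an infinite finitely generated group. Up to constant factors and a constant rescaling of time, they are precisely the functions $f$ such that $f(t)\ge t^{-1}$ and $t^{1/2}f(t)$ is non-increasing. In particular, every power $t^{-\gamma}$ with $1/2\le\gamma\le1$ occurs. Necessity rests on a scale-invariant inequality valid for every stochastic matrix, and sufficiency on a construction of diagonal products of lamplighter groups. We conclude by deducing the same classification for the total variation distance between consecutive steps of a lazy simple random walk on an infinite group.
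\end{abstract}

\maketitle

\section{Introduction}

Suppose that a swarm of robots is indexed by a countable set $V$, and that robot $v$ is located at $x_v(t)\in\CC$ at time $t\ge0$. Each robot steers towards a weighted average of the robots it can see, so that
\begin{equation}\label{sys}
\dot x_v(t)=\sum_{w\in V}P(v,w)\big(x_w(t)-x_v(t)\big),\quad v\in V,\ t\ge0,
\end{equation}
for some stochastic matrix $P$. We call $P$ the \emph{network}. We wish to know how the network affects the rate at which the robots approach a rendezvous point, uniformly in $v\in V$.

Two networks on $V=\ZZ$ were studied by Feintuch and Francis \cite{FF} and by Paunonen and Seifert \cite{PS1,PS2}. For initial constellations whose Ces\`aro means converge like $O(n^{-1})$, the rate obtained in \cite{PS1} is $t^{-1/2}$ when robot $v$ sees only robot $v-1$, and $t^{-1}$ when it sees both neighbours. One might suspect that this reflects a general dichotomy, at least for networks which look the same to every robot. The aim of this paper is to find all the rates that such networks can produce when they are symmetric and given by an infinite Cayley graph. Roughly speaking, there are just two restrictions. The rate is never better than $t^{-1}$, and any gain over $t^{-1/2}$, once made, is never lost. Every behaviour compatible with these two rules occurs.

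The question is one about rates in the Katznelson--Tzafriri theorem or, in probabilistic language, about the \emph{time regularity} of random walks in total variation; see the surveys \cite{BS,Leka}. The bound $O(t^{-1/2})$ holds for all networks \cite{Dun08,FW}. For symmetric networks the bound $O(t^{-1})$ holds in $\ell^p$ for $1<p<\infty$ by a theorem of Stein \cite{Stein}, and Dungey \cite{Dun07} extended this to centred random walks on groups. For $p=1$ and $p=\infty$ it can be deduced from Gaussian estimates on groups of polynomial growth; see \cite{Dun07,HSC}. It fails for some amenable groups, such as $\ZZ\wr\ZZ$, by a result of Erschler and Ozawa \cite[Corollary~2.5]{EO}. Intermediate rates are well known for general operators, but we know of no earlier determination of a rate strictly between $t^{-1}$ and $t^{-1/2}$ for a simple random walk on a group. The closest precedent for our result is the solution by Brieussel and Zheng \cite{BZ} of the inverse problem for large classes of speed, entropy and return probability functions. Our groups are modelled on theirs.

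Our approach combines semigroup estimates with probabilistic arguments. The main result is stated in Section~\ref{sec:rates}. In Section~\ref{sec:nec} we prove a smoothing lemma for arbitrary networks and derive the two restrictions, and in Section~\ref{sec:constr} we construct a group for each permitted rate. We end in Section~\ref{sec:ext} with the corresponding result in discrete time.

\section{Characterising the possible rates}\label{sec:rates}

We work in $\ell^\infty(V)$ with the supremum norm. Let $A=P-I$ and $T(t)=\exp(tA)$, so that the solution of \eqref{sys} with initial constellation $x_0\in\ell^\infty(V)$ is $x(t)=T(t)x_0$. The \emph{rate} of the network is the function
$$r(t)=\|AT(t)\|,\quad t\ge0.$$
It is non-increasing and bounded by $2$. It gives the largest speed that a robot can have at time $t$ if all robots start in the unit disc. The argument of \cite[Theorem~3.1]{PS1} shows that it is also the optimal rate of rendezvous.

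\begin{prp}\label{prp:rate}
If $x_0\in\ell^\infty(V)$ and $c\in\CC$ satisfy
\begin{equation}\label{ces}
\sup_{v\in V}\bigg|\frac1n\sum_{j=1}^n(P^jx_0)_v-c\bigg|=O(n^{-1}),\quad n\to\infty,
\end{equation}
then $\sup_v|x_v(t)-c|=O(r(t))$ as $t\to\infty$. If the same is true, for all such $x_0$ and $c$, with a positive non-increasing function $f$ in place of $r$, then $r(t)=O(f(t))$.
\end{prp}

\begin{proof}
We may take $c=0$. Every $x_0$ in the range of $A$ satisfies \eqref{ces}. Conversely, if \eqref{ces} holds then the vectors $y_N=-\frac1N\sum_{n=1}^N\sum_{j=0}^{n-1}P^jx_0$ are bounded and $Ay_N\to x_0$. Since $A$ is weak$^*$ continuous, $x_0=Ay$ for any weak$^*$ cluster point $y$; compare \cite{LS}. Thus the solutions in question are precisely the functions $AT(t)y$ with $y\in\ell^\infty(V)$. The first claim follows at once, and the second follows from the uniform boundedness principle.
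\end{proof}

By a \emph{Cayley network} we mean one in which $V$ is a group $G$ and $P(g,h)=\mu(g^{-1}h)$, where $\mu$ is the uniform distribution on a finite symmetric generating set. The size of this set is the \emph{degree}. The symmetric chain of \cite{PS1} is the Cayley network of $\ZZ$ with generators $\pm1$.

For positive non-increasing functions on $[1,\infty)$ we write $f_1\asymp f_2$ if $f_1/f_2$ is bounded above and away from zero. We write $f_1\simeq f_2$ if there exists $C\ge1$ such that
$$f_1(Ct)\le Cf_2(t)\quad\text{and}\quad f_2(Ct)\le Cf_1(t),\quad t\ge1.$$
The two relations agree when $f_2(t)=O(f_2(2t))$. We call $f\colon[1,\infty)\to(0,\infty)$ \emph{admissible} if
$$f(t)\ge t^{-1}\text{ for all }t\ge1\quad\text{and}\quad t^{1/2}f(t)\text{ is non-increasing}.$$
The following is our main result.

\begin{thm}\label{thm:main}
\begin{enumerate}[\upshape(a)]
\item For every network there is an admissible function $f$ such that $\max\{r(t),t^{-1}\}\asymp f(t)$. If the network is an infinite Cayley network, then $r\asymp f$.
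\item For every admissible function $f$ there is an infinite Cayley network of degree $288$ such that $r\simeq f$. If $t^{1/2}f(t)\to0$ as $t\to\infty$, the group can be taken to be elementary amenable.
\end{enumerate}
\end{thm}

In particular, for every $\gamma\in[1/2,1]$ there is a Cayley network with $r(t)\asymp t^{-\gamma}$. There is no gap at either end, since rates of exact order $t^{-1}\log\log t$ and $t^{-1/2}/\log\log t$ occur as well. Nor need an exponent exist: $-\log r(t)/\log t$ can have lower limit $1/2$ and upper limit $1$. Moreover, the two parts together show that symmetry and homogeneity impose no restriction of their own in the range above $t^{-1}$. Any such rate which is produced by some stochastic matrix is also produced, up to $\simeq$, by a Cayley network.

\section{Necessary conditions}\label{sec:nec}

The following lemma is used in both halves of the proof of Theorem~\ref{thm:main}. It says that if part of the transition matrix stands still for a while, then the robots are slow at all much later times. The proof combines splitting \cite{Num} with integration by parts. The same combination is used in the space variable by Bally and Caramellino \cite{BC}; here it is applied to time.

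\begin{lem}\label{lem:smooth}
Let $0<\Delta\le s$ and $0<\delta\le1$. Suppose that $\Pi$ is a non-negative matrix with row sums at least $\delta$, and that $T(u)\ge\Pi$ entrywise for $s\le u\le s+\Delta$. Then
$$r(t)\le\frac{8\pi}{\Delta}\Big(\frac{s}{\delta t}\Big)^{1/2}+\frac{r(t/2)}{20},\quad t\ge\frac{16s}{\delta}.$$
\end{lem}

\begin{proof}
We may assume that all row sums equal $\delta$. Let $n=\lfloor t/(4s)\rfloor$ and $\varepsilon=16s/(\delta t)$. Then $\varepsilon\le1$ and $\varepsilon\delta n\ge3$. The probability density
$$\varphi(u)=\frac2\Delta\sin^2\frac{\pi(u-s)}{\Delta},\quad s\le u\le s+\Delta,$$
vanishes at both endpoints, and $\psi=\varphi'/\varphi$ satisfies $\int\psi\varphi=0$ and $\int\psi^2\varphi=4\pi^2/\Delta^2$.

Let $X$ be the Markov chain with generator $A$ started at $v\in V$. Let $u_1,\dots,u_n$ have density $\varphi$ and be independent of each other and of $X$. Put $U_j=u_1+\dots+u_j$, so that $U_n\le t/2$, and let $\mathcal F_j$ be generated by $u_i$ and $X_{U_i}$ for $i\le j$. Define
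$$\xi_j=\frac{\Pi(X_{U_{j-1}},X_{U_j})}{T(u_j)(X_{U_{j-1}},X_{U_j})}\in[0,1],\qquad W_j=\prod_{i=1}^j(1-\varepsilon\xi_i).$$
Given $\mathcal F_{j-1}$, the law of $(u_j,X_{U_j})$ weighted by $\xi_j$ is the product measure
\begin{equation}\label{prod}
\varphi(u)\,\dd u\otimes\Pi(X_{U_{j-1}},\cdot\,).
\end{equation}
In particular $\EE W_j=(1-\varepsilon\delta)^j$.

Let $y\in\ell^\infty(V)$ with $\|y\|\le1$, and consider the martingale $Z_j=(AT(t-U_j)y)(X_{U_j})$. By \eqref{prod}, integration by parts and the Markov property,
\begin{align*}
\EE(\xi_jZ_j\mid\mathcal F_{j-1})
&=\int\varphi(u)\big(\Pi AT(t-U_{j-1}-u)y\big)(X_{U_{j-1}})\,\dd u\\
&=\int\varphi'(u)\big(\Pi T(t-U_{j-1}-u)y\big)(X_{U_{j-1}})\,\dd u\\
&=\EE\big(\xi_j\psi(u_j)y(X_t)\mid\mathcal F_{j-1}\big).
\end{align*}
Since $\EE(W_{j-1}Z_{j-1})-\EE(W_jZ_j)=\varepsilon\,\EE(W_{j-1}\xi_jZ_j)$, summing over $j$ gives
$$(AT(t)y)(v)=\EE(W_nZ_n)+\varepsilon\,\EE\big(My(X_t)\big),\qquad M=\sum_{j=1}^nW_{j-1}\xi_j\psi(u_j).$$
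The first term has modulus at most $(1-\varepsilon\delta)^nr(t/2)\le e^{-3}r(t/2)$. By \eqref{prod} the summands of $M$ are martingale differences, and
$$\EE M^2\le\sum_{j=1}^n(1-\varepsilon\delta)^{j-1}\,\frac{4\pi^2\delta}{\Delta^2}\le\frac{4\pi^2}{\varepsilon\Delta^2}.$$
Hence the second term has modulus at most $2\pi\varepsilon^{1/2}/\Delta$. Since $e^{-3}<1/20$, the result follows.
\end{proof}

The first consequence is a scale-invariant form of the classical bound $r(t)=O(t^{-1/2})$, which is the case $s=1$.

\begin{thm}\label{thm:mono}
For every network,
$$t^{1/2}r(t)\le80\,s^{1/2}\max\{r(s),s^{-1}\},\quad0<s\le t.$$
\end{thm}

\begin{proof}
Let $\rho=\max\{r(s),s^{-1}\}$ and $\Delta=1/(2\rho)$. Let $\Pi$ be the entrywise minimum of $T(u)$ over $s\le u\le s+\Delta$. Since
$$\Pi(v,w)\ge T(s)(v,w)-\int_s^{s+\Delta}|(AT(u))(v,w)|\,\dd u,$$
the row sums of $\Pi$ are at least $1-\Delta r(s)\ge1/2$. Lemma~\ref{lem:smooth} gives
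$$t^{1/2}r(t)\le72\,s^{1/2}\rho+\tfrac1{10}(t/2)^{1/2}r(t/2),\quad t\ge32s.$$
The claim holds for $s\le t\le32s$ because $r$ is non-increasing, and it follows for all $t\ge s$ by induction over dyadic intervals.
\end{proof}

For a Cayley network we let $X_t$ denote the chain started at the identity $e$, and we let $p_t$ be its law. Then $\dot p_t=p_t*\mu-p_t$ and $r(t)=\|\dot p_t\|_1$, so
\begin{equation}\label{tv}
\|p_u-p_t\|_1\le(u-t)\,r(t),\quad u\ge t.
\end{equation}
The second restriction follows by the harmonic map method, which was used by Erschler, by Vir\'ag and by Lee and Peres to bound the speed of random walks from below; see \cite{LP}.

\begin{prp}\label{prp:lower}
For every infinite Cayley network there exists $c>0$ such that $r(t)\ge c/t$ for $t\ge1$.
\end{prp}

\begin{proof}
By \eqref{tv} it suffices to find $K>1$ such that $\|p_{Kt}-p_t\|_1$ is bounded away from zero for $t\ge1$.

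If $G$ is not amenable, then $\sup_gp_u(g)\le e^{-\lambda u}$ for some $\lambda>0$ by Kesten's theorem \cite{Kes}. The ball $B$ of radius $2t$ satisfies $p_t(B)\ge1/2$ and $|B|\le e^{Ct}$. Hence $p_{Kt}(B)\le1/4$ if $K$ is large.

If $G$ is amenable, then by \cite[Theorem~3.1]{LP} there is a non-constant harmonic map $\Psi$ from $G$ to a Hilbert space which is equivariant for an isometric action. Thus the increments $\Psi(gh)-\Psi(g)$, with $h$ distributed according to $\mu$, have mean zero and norms independent of $g$. We normalise their mean square to be $1$, and we set $\phi(g)=\|\Psi(g)-\Psi(e)\|^2$. Then $A\phi=1$ and $A(\phi^2)\le C(1+\phi)$ pointwise. So $\EE\phi(X_u)=u$ and $\EE\phi(X_u)^2\le C'u^2$ for $u\ge1$. The inequalities of Paley--Zygmund and Markov now show that the set $B=\{\phi\ge Kt/2\}$ satisfies $p_{Kt}(B)\ge1/(4C')$ and $p_t(B)\le2/K$. Again it suffices to take $K$ large.
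\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\tilde r(t)=\max\{r(t),t^{-1}\}$. The function $f(t)=t^{-1/2}\sup_{u\ge t}u^{1/2}\tilde r(u)$ is admissible, and $\tilde r\le f\le80\tilde r$ by Theorem~\ref{thm:mono}. For infinite Cayley networks $r\asymp\tilde r$ by Proposition~\ref{prp:lower}.
\end{proof}

\section{Networks with a prescribed rate}\label{sec:constr}

By \eqref{tv}, the rate is slow if the time $t$ can be read off accurately from $X_t$. We shall build a group $F(k,l)$ which acts as a clock. It ticks about once in every $k^2$ units of time, so that it shows the time with an error of order $kt^{1/2}$, and after about $l$ ticks its display becomes uniformly random. We then run a sequence of such clocks side by side.

The device of placing two kinds of lamp generators a distance $k$ apart, and of taking a diagonal product over many values of $k$, is taken from Brieussel and Zheng \cite{BZ}, as is the use of expanders as lamps. We arrange the lamps on a cycle, so that an expired clock can be removed by factoring out a finite normal subgroup. Since $2k$ separate lamps need about $\log k$ ticks to become random, we also require a second kind of clock when $l<\log k$. Until the final proof of this section, $c$ and $C$ denote positive absolute constants which may change from line to line.

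\subsection*{The groups}

Let $D=\ZZ_2\times\ZZ_6$. A \emph{marked group} is a discrete group $Q$ together with an element $\tau\in Q$ and a homomorphism $D\to Q$. We suppress the homomorphism and write $d_y=\tau^yd\tau^{-y}$ and $D_y=\tau^yD\tau^{-y}$ for $d\in D$ and $y\in\ZZ$. Products of marked groups are marked diagonally.

Let $\mu$ be the law of $d\tau^{\pm1}d'$, where $d$, $d'$ and the sign are independent and uniform. It defines a network on the subgroup generated by $\tau$ and $D$, with chain $X_t$, laws $p_t$ and rate $r_Q(t)=\|\dot p_t\|_1$. Inequality \eqref{tv} still holds, and the rate cannot increase on passing to a quotient of $Q$.

Let $Y$ be the simple random walk on $\ZZ$ with unit jump rate, and let $y_0=0,y_1,\dots,y_M$ be its successive positions up to time $t$. We may realise $X_t$ as
\begin{equation}\label{word}
X_t=d^{(0)}_{y_0}d^{(1)}_{y_1}\cdots d^{(M)}_{y_M}\,\tau^{y_M},
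\end{equation}
where the \emph{switches} $d^{(i)}\in D$ are independent and uniform. The only exception is the event $M=0$, of probability $e^{-t}$, on which $X_t=e$.

Now let $k\ge16$ be a power of $16$ and let $1\le l\le\infty$. We choose a group $\Gamma$ with elements $\alpha,\beta$, and a subgroup $Z$ of $\Gamma^{\ZZ_{2k}}$, as follows. Here $\Gamma'$ denotes the commutator subgroup.

\smallskip
\emph{Type I: $l\ge\log k$.} Let $\Gamma=\PSL_2(\FF_q)$ for a prime $q\in[5e^l,10e^l]$, or $\Gamma=\PSL_2(\ZZ)$ if $l=\infty$. Let $Z$ be trivial, and let
$$\alpha=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\beta=\begin{pmatrix}0&-1\\1&1\end{pmatrix}.$$
Recall that $\PSL_2(\ZZ)=\langle\alpha\rangle*\langle\beta\rangle\cong\ZZ_2*\ZZ_3$, and that $\Gamma'=\Gamma$ if $l<\infty$.

\smallskip
\emph{Type II: $l<\log k$.} Let $\Gamma$ be the Heisenberg group $\FF_2^3$, with
$$(a,b,z)(a',b',z')=(a+a',\,b+b',\,z+z'+ab'),$$
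and let $\alpha=(1,0,0)$ and $\beta=(0,1,0)$. Then $\Gamma'\cong\ZZ_2$ is central. Let $m$ be the power of $2$ for which
\begin{equation}\label{m}
\log k\le ml<2\log k,
\end{equation}
and let $n=2k/m$. This is an integer and $n\ge k^{1/2}$. Let $Z$ consist of those elements of $(\Gamma')^{\ZZ_{2k}}$ whose coordinates sum to zero over each residue class modulo $n$.

\smallskip
In both cases we define
$$F(k,l)=\big(\Gamma^{\ZZ_{2k}}/Z\big)\rtimes\ZZ_{2k},\qquad N(k,l)=(\Gamma')^{\ZZ_{2k}}/Z,$$
where $\ZZ_{2k}$ acts by shifting the coordinates, which we call \emph{lamps}. We mark $F(k,l)$ by letting $\tau$ be the unit shift and sending $(a,b)\in D$ to the configuration with $\alpha^a$ at $0$ and $\beta^b$ at $k$. Thus the switch $(a,b)$ at site $y$ multiplies lamp $y$ by $\alpha^a$ and lamp $y+k$ by $\beta^b$. The subgroups $D_y$ and $D_{y'}$ commute if $|y-y'|<k$. The subgroup $N(k,l)$ is normal, and modulo this subgroup all the $D_y$ commute.

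Let $k_j=16^j$ for $j\ge1$, and let $l_j\in[1,\infty]$ be parameters to be chosen later. Put $F_j=F(k_j,l_j)$ and $N_j=N(k_j,l_j)$, and let $F_0$ be the lamplighter group $D\wr\ZZ$ with its usual marking. Define
$$Q_i=F_0\times\prod_{1\le j<i}(F_j/N_j)\times\prod_{j\ge i}F_j,\quad i\ge1.$$
Then $Q_{i+1}=Q_i/N_i$, and
\begin{equation}\label{comm}
D_y\text{ and }D_{y'}\text{ commute in }Q_i\text{ whenever }|y-y'|<k_i.
\end{equation}

Our group $G$ is the subgroup of $Q_1$ generated by $\tau$ and $D$. It maps onto $F_0$, where the $288$ elements $d\tau^{\pm1}d'$ are distinct. Hence $\mu$ defines an infinite Cayley network of degree $288$ on $G$, with rate $r=r_{Q_1}$. If all the $l_j$ are finite then so are the groups $F_j$ for $j\ge1$. Any finitely many of the $D_y$ commute in $F_0$ and in all but finitely many $F_j$, so in this case they generate a finite group. Then $G$ is an extension of a locally finite group by $\ZZ$, and so it is elementary amenable.

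We shall use the following description of a lamp $x\in\ZZ_{2k}$ of \eqref{word}, computed before factoring out $Z$. List the visits of $Y$ to $x+k\mathbb Z$ and divide the list into maximal \emph{runs} of visits to the same site. The sites of successive runs differ by $k$. The \emph{value} of a run at a site congruent to $x$ modulo $2k$ is the sum $a$ of the first components of its switches, and its \emph{letter} is $\alpha^a$. For a site congruent to $x+k$ the value is the sum $b$ of the second components, and the letter is $\beta^b$. Lamp $x$ is the product of the letters of its runs. Each component of each switch is used by exactly one lamp. Hence, given a path $Y$ with $M\ge1$, the values of all runs of all lamps are independent and uniform.

\subsection*{Three estimates}

The first estimate says that clocks which tick slowly cannot be accurate, however many of them there are.

\begin{lem}\label{lem:upper}
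Let $k\ge8$, and let $Q$ be a marked group in which $D_y$ and $D_{y'}$ commute whenever $|y-y'|<k$. Then
$$r_Q(t)\le C\max\{t^{-1},k^{-1}t^{-1/2}\},\quad t>0.$$
\end{lem}

\begin{proof}
Let $h$ be an integer with $1\le h\le k/8$. For an integer interval $J$ with $[-h,h]\subset J\subset[-2h,2h]$, let $E_J$ be the event that the range of $Y$ up to time $h^2$ is $J$ and that $|Y_{h^2}|\le h/2$. By the invariance principle, $\sum_J\PP(E_J)\ge c$.

We also use a standard estimate for the walk killed on leaving $[-h,h]$. Its transition probabilities between points of $[-h/2,h/2]$, at times in $[h^2,2h^2]$, are at least $c/h$. Indeed, their sine expansion shows that after rescaling they converge uniformly to the strictly positive Dirichlet heat kernel of an interval.

Suppose that the range of $Y$ up to time $u$ is one of the intervals $J$. The groups $D_y$, $y\in J$, commute, and so they generate a finite group $D_J$. By \eqref{word}, the conditional law of $X_u$ given $Y$ is uniform on $D_J\tau^{Y_u}$. It follows that
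$$p_u\ge\frac ch\sum_J\sum_{|y|\le h/2}\PP(E_J)\,\mathrm{unif}(D_J\tau^y),\quad2h^2\le u\le3h^2.$$
The right-hand side does not depend on $u$, and its mass is at least some absolute constant $\delta>0$. We use its left translates as the rows of $\Pi$ in Lemma~\ref{lem:smooth}, with $s=2h^2$ and $\Delta=h^2$. Writing $K=32/\delta$, we obtain
$$r_Q(t)\le Ch^{-1}t^{-1/2}+\tfrac1{20}r_Q(t/2),\quad t\ge Kh^2.$$

For $t\ge K$ choose $h=\lfloor\min\{k/8,(t/K)^{1/2}\}\rfloor$. With $\omega(t)=\max\{t^{-1},k^{-1}t^{-1/2}\}$ we get $r_Q(t)\le C\omega(t)+r_Q(t/2)/20$. Since $\omega(t/2)\le2\omega(t)$, and $r_Q\le2\le2K\omega$ on $(0,K]$, the result follows by induction over dyadic intervals.
\end{proof}

The second estimate says that an expired clock is nearly uniform even when all the slower clocks are known. Let $\upsilon_j$ be the uniform distribution on $N_j$ when $l_j<\infty$.

\begin{lem}\label{lem:mix}
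There is an absolute constant $C_0\ge1$ such that, in the group $Q_j$,
$$\|p_t-p_t*\upsilon_j\|_1\le C\exp(-ct/k_j^2),\quad t\ge C_0k_j^2l_j.$$
\end{lem}

\begin{proof}
Write $k=k_j$ and $l=l_j$. A \emph{zigzag} for lamp $x$ consists of four successive runs at sites $y,y+k,y,y+k$, where $y\equiv x$ modulo $2k$.

\emph{Step 1: every lamp has many zigzags.} Divide time into intervals of length $k^2$, and in each of them measure positions relative to the starting point. Call an interval \emph{good} if the following happens for $i=0,1,2,3$ in turn. The walk travels from $ik/2-k/4$ up to $ik/2+7k/4$, back down, and up again, and during these three passages it does not overshoot either level by more than $k/8$. Intervals are good independently, and with probability at least $c$ by the invariance principle.

Given a good interval and a lamp $x$, choose $i$ and a site $y\equiv x$ modulo $2k$ whose relative position lies in $[ik/2,(i+1)k/2)$. Each of the three passages visits both $y$ and $y+k$, and none visits any other point of $x+k\ZZ$. So they produce a zigzag for $x$. Zigzags from different intervals have no run in common, since first and last runs lie in different classes modulo $2k$. By Chernoff's bound, outside an event of probability at most $C\exp(-ct/k^2)$ every lamp has $L=\lceil ct/k^2\rceil$ disjoint zigzags. We fix such a path $Y$ and $L$ such zigzags for each lamp.

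\emph{Step 2: resampling.} To \emph{modify} a zigzag by $(a,b)\in D$, add $(a,0)$, $(0,b)$, $(-a,0)$ and $(0,-b)$ to the first switches of its four runs, in this order. Between the first and the last of these switches the walk stays in $(y-k,y+2k)$. Since $2k<k_{j+1}$, it follows from \eqref{comm} that a modification does not change the image of \eqref{word} in $Q_{j+1}$, whatever the other switches may be.

Call a zigzag \emph{balanced} if its values have the form $a,b,-a,-b$. This property is unaffected by modifications. The numbers $L_x$ of balanced zigzags of the various lamps are independent and binomial with parameters $L$ and $1/12$. Modify every balanced zigzag by an independent uniform element of $D$, and let $X'$ be the resulting value of \eqref{word} in $Q_j$. The switches are still independent and uniform, so $X'$ has the same law as $X_t$ given $Y$.

Now condition also on the original switches. Then $X'$ lies in the fixed coset $X_tN_j$. Its lamps are independent, and lamp $x$ is a product of fixed elements and of $L_x$ independent commutators $\alpha^a\beta^b\alpha^{-a}\beta^{-b}$ with $(a,b)$ uniform in $D$. Let $\eta$ be the $\ell^1$-distance between this conditional law of $X'$ and the uniform law on $X_tN_j$. By convexity it remains to estimate $\EE(\eta\mid Y)$.

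\emph{Step 3: mixing.} In type I the random commutator equals $e$ with probability $2/3$, and each of $[\alpha,\beta]$ and $[\alpha,\beta^2]$ with probability $1/6$. In $\PSL_2(\ZZ)$ these two elements generate the commutator subgroup, which has index $6$ and maps onto $\Gamma$. By Selberg's theorem the corresponding Cayley graphs of $\PSL_2(\FF_q)$, $q\ge5$, have a uniform spectral gap; see \cite[Chapter~4]{Lub} or \cite[Theorem~1]{BG}. That is, translation by one of the two elements moves any $\psi\in\ell^2(\Gamma)$ of sum zero by at least $c\|\psi\|_2$. By uniform convexity, convolution with the law of the commutator has norm at most $\theta$ on such functions, for an absolute constant $\theta\in[1/2,1)$. Hence $\eta\le\sum_x|\Gamma|^{1/2}\theta^{L_x}$. Setting $\theta_1=(11+\theta)/12$ and using $k\le e^l$ and $|\Gamma|\le q^3$, we find
$$\EE(\eta\mid Y)\le2k|\Gamma|^{1/2}\theta_1^L\le e^{7l}\theta_1^L.$$

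In type II the commutator is central, and it is non-trivial with probability $1/4$. Thus $X'X_t^{-1}\in N_j\cong\ZZ_2^n$ has independent coordinates. The $\ell^1$-distance of each coordinate from a fair bit is the product of $2^{-L_x}$ over the $m$ lamps in its residue class. By \eqref{m},
$$\EE(\eta\mid Y)\le n\theta_1^{mL}\le\big(2e^l\theta_1^L\big)^m.$$
Both bounds are at most $\exp(-ct/k^2)$ when $t\ge C_0k^2l$ and $C_0$ is large.
\end{proof}

The third estimate says that a clock can be read until it expires.

\begin{lem}\label{lem:clock}
There are absolute constants $c_1,C_1>0$ such that
$$r_{F(k,l)}(t)\ge ck^{-1}t^{-1/2},\quad C_1k^2\le t\le c_1k^2l.$$
\end{lem}

\begin{proof}
Let $\lambda=t/k^2$, and suppose that $1\le\lambda\le c_1l$, where $c_1\le1$ will be chosen small. We shall find a real function $\Phi$ on $F(k,l)$ and an absolute constant $K$ such that
\begin{equation}\label{read}
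\PP\big(|\Phi(X_u)-u/k^2|\le K\lambda^{1/2}\big)\ge3/4,\quad t\le u\le2t.
\end{equation}
If $\lambda\ge9K^2$, we may apply this at time $t$ and at time $u=t+3Kk^2\lambda^{1/2}$. This gives $\|p_u-p_t\|_1\ge1$, and the lemma follows from \eqref{tv}. In proving \eqref{read} we use \eqref{word} even when $M=0$, at a cost of at most $e^{-256}$ in probability.

Let $R_x$ be the number of runs of lamp $x$ up to time $u$. The times at which runs begin form a delayed renewal process. Its gaps are exit times of $Y$ from $(-k,k)$, which have mean $k^2$. The gaps, the delay and, by the Markov property, the overshoot beyond time $u$ all have second moments at most $Ck^4$. Wald's identities therefore give
\begin{equation}\label{renew}
\EE|R_x-u/k^2|\le C\lambda^{1/2}.
\end{equation}

\emph{Type I.} Condition on $Y$. Let $w_i$ be the product in $\PSL_2(\ZZ)=\ZZ_2*\ZZ_3$ of the first $i$ letters of lamp $0$, and let $|w_i|$ be the number of syllables in its reduced form. Let $\omega_i$ be the indicator of the event that this form ends in a syllable from the same free factor as the $i$th letter, and put $\omega_0=0$. Given $w_{i-1}$, exactly one choice of the $i$th letter makes $\omega_i=0$. So the $\omega_i$ are independent, with means alternately $1/2$ and $2/3$. Moreover,
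$$|w_i|-|w_{i-1}|=\omega_i+\omega_{i-1}-1+\mathbf 1_{\{w_{i-1}=e\}}.$$
For $i\ge2$ the variable $\omega_i+\omega_{i-1}-1$ has mean $1/6$, so Hoeffding's inequality gives $\PP(w_i=e)\le Ce^{-ci}$. It follows that $\EE\big|6|w_i|-i\big|\le Ci^{1/2}$. By \eqref{renew}, the full product $w=w_{R_0}$ satisfies
$$\EE\big|6|w|-u/k^2\big|\le C\lambda^{1/2}.$$

If $l=\infty$, then lamp $0$ equals $w$ and we take $\Phi=6|w|$. If $l<\infty$ we use the girth argument of Margulis \cite{Mar}. An element of $\Gamma$ has at most one lift to $\PSL_2(\ZZ)$ with entries of modulus less than $q/2$. Let $\Phi$ be six times the length of this lift of lamp $0$, or zero if there is none. If $R_0\le l$, then the entries of $w$ have modulus at most $2^l<q/2$, and so $\Phi(X_u)=6|w|$. Since $\PP(R_0>l)\le C\lambda/l\le Cc_1$, we obtain \eqref{read} when $c_1$ is small.

\emph{Type II.} Condition on $Y$. The third coordinate $z_y$ of lamp $y$ is the sum modulo $2$ of the products $ab$ over all pairs of letters $\alpha^a$, $\beta^b$ with $\alpha^a$ occurring first. Averaging first over the values $b$ shows that
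$$\EE\big((-1)^{z_y}\mid Y\big)=2^{-\rho_y},$$
where $\rho_y$ is the number of $\alpha$-runs of lamp $y$ which are followed by another run. Note that $|2\rho_y-R_y|\le2$. Let $h=k^{1/2}\le n$. For $0\le x<h$ put
$$\chi_x=\prod_{i=0}^{m-1}(-1)^{z_{x+in}},\qquad\sigma_x=\sum_{i=0}^{m-1}\rho_{x+in}.$$
The $\chi_x$ are invariant under $Z$, so they are functions on $F(k,l)$. Given $Y$ they are independent, with means $2^{-\sigma_x}$.

We need \eqref{renew} simultaneously for $h$ adjacent lamps. Fix $y$, and divide the visits of $Y$ to the blocks $y+ik+[0,h)$, $i\in\ZZ$, into maximal sequences of visits to the same block. Let $S$ be the number of these sequences up to time $u$, and let $S'$ be the number which miss some site of their block. Deleting one term from a list reduces the number of its maximal constant stretches by at most two. Hence
$$S-2S'\le R_{y+x}\le S,\quad0\le x<h.$$
Each sequence after the first starts at an endpoint of its block. From there the walk reaches another block before the opposite endpoint with probability $(h-1)/k$. Allowing for the first and the last sequence, we get $\EE S'\le2+k^{-1/2}\EE S$. Now $S\le R_y+2S'$, $k\ge16$ and $\EE R_y\le C\lambda\le C\log k$, so $\EE S'\le C$. Thus \eqref{renew} yields $\EE\max_{0\le x<h}|R_{y+x}-u/k^2|\le C\lambda^{1/2}$.

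We average this over $y=0,n,\dots,(m-1)n$ and apply Markov's inequality. For an absolute constant $K'$, the path $Y$ satisfies
\begin{equation}\label{sigma}
\max_{0\le x<h}|2\sigma_x/m-u/k^2|\le K'\lambda^{1/2}
\end{equation}
with probability at least $7/8$. Fix such a path. By \eqref{m} we have $\sigma_x\le(2+K')c_1\log k$, so $2^{-\sigma_x}\ge k^{-1/8}$ if $c_1$ is small. The average $\bar\chi$ of $\chi_0,\dots,\chi_{h-1}$ then has conditional mean at least $k^{-1/8}$ and conditional variance at most $k^{-1/2}$. By Chebyshev's inequality it is within a factor $2$ of its mean, except with probability at most $4k^{-1/4}$. This is less than $1/16$ if $c_1$ is small, because $\log k>l\ge1/c_1$. The mean lies between the smallest and the largest of the numbers $2^{-\sigma_x}$. Hence \eqref{sigma} gives \eqref{read} with $K=K'+2$, where $\Phi=-(2/m)\log_2\bar\chi$ if $\bar\chi>0$ and $\Phi=0$ otherwise.
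\end{proof}

It remains to choose the times at which the clocks expire.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $f(t)=\kappa(t)^{-1}t^{-1/2}$. Since $f$ is admissible, $\kappa$ is non-decreasing and $\kappa(t)\le t^{1/2}$. Define
$$t_j=\sup\{t\ge1:\kappa(t)\le k_j\}\in[k_j^2,\infty],\qquad l_j=t_j/k_j^2,$$
and let $G$ be the resulting group. If $t^{1/2}f(t)\to0$, then all the $l_j$ are finite and $G$ is elementary amenable.

Fix $t\ge1$, and let $i\ge1$ be the least index with $k_i\ge\kappa(t)$. Then $t_j\le t\le t_i$ for all $j<i$. Also $\kappa(t)\le k_i\le16f(1)\kappa(t)$, and hence
\begin{equation}\label{fk}
k_i^{-1}t^{-1/2}\le f(t)\le16f(1)\,k_i^{-1}t^{-1/2}.
\end{equation}

For the upper bound let $u=2C_0t$ and $j<i$. In $Q_j$ we have
$$\dot p_u=\dot p_u*\upsilon_j+\dot p_{u/2}*\big(p_{u/2}-p_{u/2}*\upsilon_j\big).$$
The first term on the right has norm $r_{Q_{j+1}}(u)$. We estimate the second by Lemmas~\ref{lem:upper} and~\ref{lem:mix}, using \eqref{comm} and $u/2\ge C_0k_j^2l_j$. With $\lambda_j=u/k_j^2$ this gives
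$$r_{Q_j}(u)\le r_{Q_{j+1}}(u)+Cu^{-1}\lambda_j^{1/2}e^{-c\lambda_j}.$$
The $\lambda_j$ form a geometric progression, so $\sum_j\lambda_j^{1/2}e^{-c\lambda_j}\le C$. We sum over $j<i$ and apply Lemma~\ref{lem:upper} to $Q_i$. By \eqref{fk} and the inequality $f(t)\ge t^{-1}$,
$$r(2C_0t)\le r_{Q_i}(u)+Cu^{-1}\le C\max\{t^{-1},k_i^{-1}t^{-1/2}\}\le Cf(t).$$

For the lower bound suppose that $u=c_1t\ge1$, and note that $u\le c_1k_i^2l_i$. If $u\ge C_1k_i^2$, then $r(u)\ge r_{F_i}(u)\ge ck_i^{-1}u^{-1/2}$ by Lemma~\ref{lem:clock}. If $u<C_1k_i^2$, the same lower bound for $r(u)$ follows from Proposition~\ref{prp:lower}, with a constant independent of $t$. By \eqref{fk} we get $f(t)\le C'r(c_1t)$ for all $t\ge1/c_1$, with $C'$ independent of $t$. Hence $r\simeq f$.
\end{proof}

All the groups constructed here have exponential growth, since they map onto $D\wr\ZZ$. So the whole range of rates, including the rate $t^{-1}$ of the symmetric chain, occurs within a single growth type.

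\section{Further extensions}\label{sec:ext}

We close with the discrete-time problem, in which at each step every robot moves halfway towards the average of its neighbours. For a Cayley network this corresponds to the lazy simple random walk, whose step distribution $\nu$ is the average of $\mu$ and the point mass at $e$. Let
$$\varrho(n)=\|\nu^{*(n+1)}-\nu^{*n}\|_1,\quad n\ge0,$$
and put $\varrho(t)=\varrho(\lfloor t\rfloor)$ for real $t\ge1$.

\begin{cor}
For every lazy simple random walk on an infinite finitely generated group there is an admissible function $f$ such that $\varrho\simeq f$. Conversely, every admissible function arises in this way.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to show that $\varrho\simeq r$. Let $B=(I+P)/2$, so that $\varrho(n)=\frac12\|AB^n\|$. Since $T(n)=\exp(2n(B-I))$ is a Poisson average of powers of $B$, we have $r(n)\le2\varrho(n)+Ce^{-cn}$. By Proposition~\ref{prp:lower} it follows that $r(n)\le C\varrho(n)$.

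For the reverse inequality write $B^n=T(n/8)\phi(P)^n$, where $\phi(z)=\frac12(1+z)e^{(1-z)/8}$. It is enough to show that the Taylor coefficients of $\phi^n$ are bounded in $\ell^1$, for then $\varrho(n)\le Cr(n/8)$. This is a case of Thom\'ee's stability theorem \cite{Tho}, and it can be checked directly. We have $|\phi(e^{i\theta})|\le\exp(-\frac14\sin^2(\theta/2))$, $\phi(1)=1$ and $\phi'(1)=3/8$. So the periodic functions $\psi_n(\theta)=\phi(e^{i\theta})^ne^{-i\lfloor3n/8\rfloor\theta}$ satisfy $\|\psi_n\|_2=O(n^{-1/4})$ and $\|\psi_n'\|_2=O(n^{1/4})$. Carlson's inequality
$$\|\widehat{\psi}\|_1\le C\big(\|\psi\|_2+\|\psi\|_2^{1/2}\|\psi'\|_2^{1/2}\big)$$
completes the proof.
\end{proof}

For Cayley networks the norm of $AT(t)$ is the same on $\ell^1$ as on $\ell^\infty$, so Theorem~\ref{thm:main} classifies the rates on $\ell^1$ as well. By Stein's theorem none of the slower rates survives on $\ell^p$ for $1<p<\infty$. Finally, Theorem~\ref{thm:main}(b) prescribes the rate for one particular generating set. We have not determined whether the rate of a group can change, up to $\simeq$, when the generating set is changed.

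\end{document}
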